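\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ind}{\mathbbm{1}}
\newcommand{\KL}{d_{\mathsf{KL}}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Phase Transitions in the Detection of Dependence\\ Among Any Number of Unlabeled Databases}
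\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ databases that describe the same $n$ users through $d$ independent features, with the rows of each database shuffled by an unknown permutation. The goal is to decide whether the databases are dependent. We determine the detection threshold for every fixed $K$ and every feature law $p$ on finite alphabets. If two of the databases are dependent, or if the support of $p$ obeys an additive identity in some abelian group, then any growing number of features suffices, as in the known case $K=2$. For \emph{all} other dependent laws there is a sharp transition at $d=c^\star(p)\log n$, where $c^\star(p)$ is explicit. Above it, a polynomial-time test has vanishing error. Below it, no test is asymptotically better than random guessing. The second moment of the likelihood ratio can be exponentially large throughout the lower phase, and we use an entropy argument in its place. When only a constant fraction of the users is shared, we also give a necessary and sufficient condition for detection that holds for arbitrary sequences of laws.
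\end{abstract}

\section{Introduction}\label{sec:intro}

Information about one population is often spread over several sources, each of which publishes its records without identifiers. Before trying to link the records, an analyst may want to know whether the sources are related at all. A data curator faces the same question from the other side: if a table is cut into several tables, and each is shuffled separately, does any trace of the dependence between them remain?

For two databases, much is known. Recovery of the hidden matching was studied in \cite{CMK18,DCK19}, and the Gaussian detection problem in \cite{KN22}. Elimelech and Huleihel \cite{EH23} showed that with $d\to\infty$ features of correlation $\rho$, the detection boundary is $\rho^2\asymp1/d$, whatever the number of users $n$. Further results, including general feature laws, appear in \cite{EH24,PH24}. Jiao, Wu and Xu \cite{JWX25} closed the remaining Gaussian gaps and proved a conjecture of Bai and Hsing \cite{BH05}: for a fixed law of a matched pair, the error can be made to vanish if and only if the $\chi^2$-information is infinite or the maximal correlation equals one.

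With three or more databases, the dependence may be invisible in every pair, and the two-database theory then says nothing. For example, let each feature of a user be a uniformly random triple with $x_1x_2x_3=1$ in a finite group. If the group is $\{\pm1\}$, the product of all entries of a given feature, over the three databases, equals one regardless of the shuffling. Detection is then easy. If the group is $A_5$, or if the signs are observed with a little noise, no such identity is available. One can still count the triples of rows that look related, but the $n$ true triples now compete with about $n^3$ false ones. It is not clear in advance that some subtler test cannot do better.

We prove that none can. For every $K$ and every feature law on finite alphabets, the detection threshold is attained by one of three tests: correlating two databases, verifying an additive identity (a \emph{checksum}), or counting related tuples. When the first two are unavailable, the optimal risk jumps from $1$ to $0$ at $d=c^\star\log n$. In particular the threshold depends on the number of users, which never happens for two databases with a fixed feature law. Table~\ref{tab:main} summarizes the classification. Its first two rows are elementary, and the main work is the impossibility result in the last row.

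\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{5.4cm}||p{4.4cm}|p{4.4cm}|}
\hline
\textbf{Feature law} & \textbf{Weak detection} & \textbf{Strong detection}\\
\hline
Real checksum & always possible & always possible\\
No real checksum, but a checksum or a dependent pair & always possible & possible iff $d\to\infty$\\
Pairwise independent, with no checksum & impossible for\newline $d\le(c^\star-\varepsilon)\log n$ & possible for\newline $d\ge(c^\star+\varepsilon)\log n$\\
\hline
\end{tabular}
\caption{Detection among $K$ databases as $n\to\infty$. The constant $c^\star$ is given in \eqref{eq:cstar}.}
\label{tab:main}
\end{table}

The lower bounds of \cite{BH05,EH23,JWX25} compute the second moment of the likelihood ratio from the cycles of a random permutation. Here that moment can be exponentially large already for $d=1$ (Remark~\ref{rmk:second}). We instead follow the relative entropy between the hypotheses as users are added one at a time. The key step shows that, without a checksum, changing one entry of one record can be simulated by boundedly many replacements of whole users.

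Several other lines of work are related. Recovery from many Gaussian databases is treated in \cite{WYFM26,WH26}, and converses for many correlated graphs in \cite{AH26}. Detection of an unknown linear relation between two samples is studied in \cite{GWX26}, and testing from marginal count tables in \cite{Tables27}. In the split-and-mix protocol \cite{IKOS06,BBGN20,GMPV20}, users send additive shares of their inputs through shufflers, and only the total should be revealed. The analysis of \cite{BBGN20} already exhibits the scale $n^{K-2}$ of Remark~\ref{rmk:groups}, for abelian groups. Our checksums are the \emph{abelian embeddings} of Bhangale, Khot and Minzer \cite{BKM22}, and a similar obstruction governs the count of complete mappings of a group \cite{EMM22}. As for the method, tracking entropy along a sum comes from the entropic central limit theorem \cite{Bar86}, entropy was used to control counts of hypergraph matchings in \cite{JKV08}, and the simulation step is an instance of the path comparison technique of \cite{DS93}. To the best of our knowledge, no sharp detection threshold was previously known for the laws in the last row of Table~\ref{tab:main}.

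\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and logarithms are natural. Total variation, relative entropy and mutual information are denoted by $\TV$, $\KL$ and $I$. For $f\ge0$, let $\Ent(f)=\E[f\log f]-\E f\log\E f$. For $S\subseteq[K]$, the restriction of a tuple $x$ to $S$ is $x_S$, and the corresponding marginal of a law $P$ is $P_S$. The letter $C$ denotes a constant that may change from line to line and never depends on $n$ or $d$.

\section{Problem Formulation and Main Results}\label{sec:model}

\paragraph{Probabilistic Model.}
Fix $K\ge2$. Let $P$ be a known law on a product of $K$ standard Borel spaces, with marginals $Q_1,\dots,Q_K$, and let $Q=Q_1\otimes\dots\otimes Q_K$. The $k$th database consists of the records $X_{k,1},\dots,X_{k,n}$. Under $\calH_0$, all records are independent and $X_{k,i}\sim Q_k$. Under $\calH_1$, there are unknown permutations $\sigma=(\sigma_1,\dots,\sigma_K)$ of $[n]$ such that the tuples
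\[
Z_i=(X_{1,\sigma_1(i)},\dots,X_{K,\sigma_K(i)}),\qquad i\in[n],
\]
are independent, with law $P$ for $i\le s$ and law $Q$ for $i>s$. We say that user $i$ \emph{owns} the records in $Z_i$, and that the first $s$ users are \emph{shared}. Unless stated otherwise, $s=n$.

Our main interest is the \emph{feature model} $P=p^{\otimes d}$, where $p$ is a law on a product $\calX_1\times\dots\times\calX_K$ of finite sets. Let $\Omega$ be the support of $p$, and let $q=q_1\otimes\dots\otimes q_K$ be the product of its marginals. Deleting unused symbols, we assume that each $q_k$ is positive on $\calX_k$.

\paragraph{Learning Problem.}
The risk of a test $\phi$ is
\[
\Risk(\phi)=\PP_{\calH_0}[\phi=1]+\max_\sigma\PP_{\calH_1|\sigma}[\phi=0],
\]
and $\Risk^\star=\inf_\phi\Risk(\phi)$. Throughout, $n\to\infty$, and $d\ge1$ may depend on $n$. \emph{Strong detection} is possible if $\Risk^\star\to0$, and \emph{weak detection} is possible if $\limsup\Risk^\star<1$. Let $\QQ_n$ be the null law of the data, and let $\PP_n$ be the alternative law with independent uniform permutations. The likelihood ratio test between these two laws is invariant under reordering each database, so
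\begin{equation}\label{eq:risk}
\Risk^\star=1-\TV(\PP_n,\QQ_n).
\end{equation}

\begin{definition}
A \emph{checksum} of $p$ (or of $\Omega$) is a family of maps $\chi_k:\calX_k\to\mathbb R/\mathbb Z$, not all constant, such that $\sum_k\chi_k(x_k)=0$ for all $x\in\Omega$. A \emph{real checksum} is defined in the same way, with values in $\mathbb R$.
\end{definition}

Characters separate the points of an abelian group, so such an identity in any abelian group, including $\mathbb R$, yields a checksum. A law with full support has no checksum.

\paragraph{Main Results.}
For $S\subseteq[K]$, let $\Lambda_S(\theta)=\log\sum_xp_S(x)^{1+\theta}q_S(x)^{-\theta}$. This is $\theta$ times the R\'enyi divergence of order $1+\theta$ between $p_S$ and $q_S$. For a pairwise independent law $p\ne q$, define
\begin{equation}\label{eq:cstar}
c^\star(p)=\min_{S:\,p_S\ne q_S}\ \max_{0<\theta\le1}\ \frac{(|S|-1)\theta-1}{\Lambda_S(\theta)}.
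\end{equation}
Only sets with $|S|\ge3$ take part in the minimum, so $0<c^\star<\infty$.

\begin{theorem}[Classification of feature laws]\label{th:main}
Consider the feature model with a fixed law $p\ne q$.
\begin{enumerate}
\item[(a)] If $p$ has a real checksum, then strong detection is possible for every sequence $d$.
\item[(b)] Suppose that $p$ has no real checksum, and that it has a checksum or is not pairwise independent. Then weak detection is always possible, and strong detection is possible if and only if $d\to\infty$.
\item[(c)] If $p$ is pairwise independent and has no checksum, then for every $\varepsilon>0$,
\[
\Risk^\star\to\begin{cases}1,&\text{if } d\le(c^\star(p)-\varepsilon)\log n,\\ 0,&\text{if } d\ge(c^\star(p)+\varepsilon)\log n.\end{cases}
\]
\end{enumerate}
All the positive statements are achieved by polynomial-time tests.
\end{theorem}

Part (c) follows from two more general bounds. For an arbitrary $P$, let $L_S=\mathrm dP_S/\mathrm dQ_S$, with $L_S=\infty$ on the singular part, and set
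\[
\ell_S=\frac{L_S}{n^{|S|-1}},\qquad \Psi_S=n\,\E_P\min\{1,\ell_S\},\qquad \Psi=\sum_{|S|\ge2}\Psi_S.
\]
Roughly, $\ell_S(x)$ is the ratio of true to false $S$-tuples of records near $x$. For $|S|\ge2$, let
\[
f_S=\min\{1,\ell_S\}\prod_{T\subsetneq S,\,|T|\ge2}\Ind\{\ell_T\le1\},\qquad
\psi_S=f_S-\sum_{k\in S}\E_Q[f_S\,|\,x_k]+(|S|-1)\E_Qf_S.
\]
Writing $X_e=(X_{k,e_k})_{k\in S}$ for $e\in[n]^S$, our counting statistic is
\[
U=\sum_{|S|\ge2}\ \sum_{e\in[n]^S}\psi_S(X_e).
\]

\begin{theorem}[Counting test]\label{th:UB}
Let $P$ be arbitrary and $s\ge\eta n$, where $\eta>0$. The test $\phi_{\mathsf{count}}=\Ind\{U\ge2^{-K-1}\eta\Psi\}$ has risk at most $C/\Psi$, where $C$ depends only on $K$ and $\eta$.
\end{theorem}

The next theorem is the core of the paper. It allows the feature law to vary with $n$.

\begin{theorem}[Impossibility of weak detection]\label{th:LB}
Fix a support $\Omega$ with no checksum, and constants $p_0>0$ and $\kappa\in(0,1]$. Consider the feature model with $s=n$ and $d=n^{o(1)}$, where $p$ is pairwise independent, has support $\Omega$, and satisfies $\min_\Omega p\ge p_0$. If $\Psi_S\le n^{-\kappa}$ for all $|S|\ge3$, then
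\[
\KL(\PP_n\|\QQ_n)\le n^{-\kappa+o(1)},
\]
and hence $\Risk^\star\to1$.
\end{theorem}

Unshared users destroy all checksums. In their presence, the counting test is optimal with no assumption on the law.

\begin{theorem}[Impossibility of strong detection]\label{th:LB2}
Let $P$ be arbitrary, $s\le(1-\eta)n$ with $\eta>0$, and $\Psi\le n/2$. Then $\Risk^\star\ge\frac12e^{-C\Psi}$, where $C$ depends only on $K$ and $\eta$. Consequently, if $\eta\le s/n\le1-\eta$, then for every sequence of laws $P$, strong detection is possible if and only if $\Psi\to\infty$.
\end{theorem}

For $K=2$ and a fixed $P$, we have $\Psi=\E_P\min\{n,L_{\{1,2\}}\}$, which diverges exactly when the $\chi^2$-information is infinite. Thus $\Psi$ extends the $\chi^2$ condition of \cite{BH05,JWX25} to $K$ samples.

\begin{rmk}[Groups]\label{rmk:groups}
Let $K\ge3$, and let $p$ be uniform on the solutions of $x_1\cdots x_K=1$ in a nontrivial finite group $H$. If a checksum is normalized by $\chi_k(1)=0$, then all $\chi_k$ equal one homomorphism. So a checksum exists if and only if $H$ has a nontrivial abelian quotient. Otherwise, as for $A_5$, the transition occurs at $|H|^d=n^{K-2+o(1)}$. The likelihood ratio here is the number of ways to partition the records into $n$ tuples with product one, divided by its null mean. Below the threshold, this number is therefore asymptotic in probability to its mean for independent databases.
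\end{rmk}

\begin{rmk}[Noisy parity]
Let $K\ge3$ and $p(x)=2^{-K}(1+\rho x_1\cdots x_K)$ on $\{\pm1\}^K$, with $0<\rho<1$. As $\rho\to0$, we have $\Lambda_{[K]}(\theta)\sim\theta(1+\theta)\rho^2/2$. Hence $c^\star\rho^2$ tends to $1$ for $K=3$, and to $2(\sqrt K-1)^2$ for $K\ge4$. For $K\ge5$ and small $\rho$, the optimal $\theta$ is less than one, so the threshold is not determined by the $\chi^2$-information.
\end{rmk}

\begin{rmk}[The second moment]\label{rmk:second}
The data in which every feature of every user equals $x$ contribute $(p(x)^2/q(x))^{nd}$ to the second moment of the likelihood ratio. Take $K=5$, and let $p$ be the equal mixture of the uniform law on $\mathbb F_5^5$ and the law of the five values of a uniform affine function on $\mathbb F_5$. This law falls under Theorem~\ref{th:main}(c), yet the second moment is at least $(5/4)^{nd}$.
\end{rmk}

\section{Upper Bounds}\label{sec:upper}

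\begin{proof}[Proof of Theorem~\ref{th:UB}]
For $T\subseteq S$ we have $\E_Q[L_S\,|\,x_T]\le L_T$ almost everywhere. Therefore
\begin{equation}\label{eq:condf}
\E_Q[f_S\,|\,x_T]\le n^{|T|-|S|}\min\{1,\ell_T\},\qquad \emptyset\ne T\subseteq S.
\end{equation}
The Hoeffding decomposition of $\psi_S$ under $Q$ has the form $\psi_S=\sum_{T\subseteq S,|T|\ge2}\psi_{S,T}(x_T)$, where $\psi_{S,T}$ integrates to zero in each argument. By \eqref{eq:condf},
\begin{equation}\label{eq:hoeff}
\E_Q\psi_{S,T}^2\le\E_Q\big(\E_Q[f_S\,|\,x_T]\big)^2\le n^{2|T|-2|S|}\,\E_Q\big[\ell_T\min\{1,\ell_T\}\big]\le n^{|T|-2|S|}\Psi_T.
\end{equation}
The pair $(S,T)$ contributes $n^{|S|-|T|}\sum_{e\in[n]^T}\psi_{S,T}(X_e)$ to $U$. Under $\calH_0$ these summands are orthogonal, so $\E U^2\le C\Psi$. The Type-I error is thus at most $C/\Psi$.

Under $\calH_1$ we may take all permutations to be the identity. Let $U_0$ be the part of $U$ in which $e$ has distinct entries. For such $e$, the tuple $X_e$ has law $Q_S$. Suppose $e,e'\in[n]^T$ each have distinct entries and involve different sets of users. Then some user contributes exactly one argument to $\psi_{S,T}(X_e)\psi_{S,T}(X_{e'})$, and this product has mean zero. Each $e$ is therefore correlated with at most $K!$ tuples $e'$, and \eqref{eq:hoeff} gives $\E U_0^2\le C\Psi$.

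For each $S$ there are at most $Cn^{|S|-1}$ remaining tuples. By \eqref{eq:condf}, they satisfy $\psi_S\ge f_S-Kn^{1-|S|}$. Since $f_S\ge0$,
\[
U\ge U_0+\sum_{i\le s}\Phi(Z_i)-C,\qquad\text{where }\Phi=\sum_{|S|\ge2}f_S.
\]
If all $\ell_S\le1$, then $\Phi=\sum_{|S|\ge2}\ell_S$. Otherwise, a minimal $S$ with $\ell_S>1$ has $f_S=1$. Hence $2^{-K}\Psi\le n\E_P\Phi\le\Psi$, and also $0\le\Phi\le2^K$. It follows that $\sum_{i\le s}\Phi(Z_i)$ has mean at least $2^{-K}\eta\Psi$ and variance at most $2^K\Psi$. Chebyshev's inequality bounds the Type-II error by $C/\Psi$ once $\Psi$ exceeds a constant. For smaller $\Psi$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of the positive statements in Theorem~\ref{th:main}]
Suppose first that $p$ has a checksum. For each feature, add up the values of the maps $\chi_k$ over all records, and decide $\calH_1$ if all $d$ totals vanish. This test never errs under $\calH_1$. Under $\calH_0$, condition on everything except one record of a database $k$ with $\chi_k$ nonconstant. This shows that the error is at most $(1-\min q_k)^d$. For a real checksum, the first total under $\calH_0$ is a sum of $n$ i.i.d.\ nondegenerate variables, so it vanishes with probability $o(1)$. This proves (a), and the checksum case of (b).

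If coordinates $k$ and $l$ are dependent, choose centered functions $g,g'$ with $\E_p[g(x_k)g'(x_l)]=1$. For feature $j$, let $A_j$ be the sum of $g$ over database $k$ and $B_j$ the sum of $g'$ over database $l$, both divided by $\sqrt n$. The products $A_jB_j$ are i.i.d.\ with variance $O(1)$. Their mean is $0$ under $\calH_0$ and $1$ under $\calH_1$, so thresholding their average has risk $O(1/d)$. Moreover, $(A_1,B_1)$ has different Gaussian limits under the two hypotheses, which gives weak detection for every $d$.

For (c), let $c=c^\star+\varepsilon$, and discard features so that $d=\lceil c\log n\rceil$. The space of tuples now has polynomial size, so $\phi_{\mathsf{count}}$ runs in polynomial time. Let $S$ attain the minimum in \eqref{eq:cstar}. Under $P$ we have $\ell_S\ge e^W$, where $W$ is a sum of $d$ i.i.d.\ bounded variables with log-moment generating function $\lambda(\theta)=\Lambda_S(\theta)-\theta(|S|-1)/c$. Since $c>c^\star$, we have $1+c\lambda>0$ on $[0,1]$. Let $\theta$ minimize $\lambda$ on $[0,1]$. Tilting by $e^{\theta W}$ gives
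\[
\E\min\{1,e^W\}=e^{d\lambda(\theta)}\,\E_\theta\min\{e^{-\theta W},e^{(1-\theta)W}\}.
\]
Under the tilted law, $W=d\lambda'(\theta)+o(d)$ in probability. Here $\lambda'(\theta)=0$ if $0<\theta<1$, while $\lambda'(\theta)\ge0$ if $\theta=0$, and $\lambda'(\theta)\le0$ if $\theta=1$. In each case the last expectation is $e^{-o(d)}$. Thus $\Psi\ge n^{1+c\lambda(\theta)-o(1)}\to\infty$, and Theorem~\ref{th:UB} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with the cost of hiding a single user among independent records. Fix $k\in[K]$ and an integer $1\le b\le n$. Given a law $\tilde P$, draw a tuple $z\sim\tilde P$. For each $l\ne k$, independently, form a list $Y_l$ of length $b$ that has $z_l$ in a uniformly random place and i.i.d.\ samples of $Q_l$ elsewhere. Let $Y=(Y_l)_{l\ne k}$. Denote by $J_b(\tilde P)$ the relative entropy of the law of $(z_k,Y)$ with respect to the product law obtained when $\tilde P=Q$.

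\begin{lemma}\label{lem:hide}
Let $\calG$ be a set on which $\ell_S\le1$ for all $|S|\ge2$, and suppose that $\beta=1-P(\calG)\le1/2$. Then
\[
J_b\big(P(\cdot\,|\,\calG)\big)\le4\beta+\frac1n\Big(\frac nb\Big)^{K-1}\sum_{S:\,P_S\ne Q_S}\Psi_S.
\]
\end{lemma}

\begin{proof}
Let $\tilde L_S$ be the density of the $S$-marginal of $P(\cdot\,|\,\calG)$ with respect to $Q_S$. The likelihood ratio of $(z_k,Y)$ is the average of $\tilde L_{[K]}$ over all ways to complete $z_k$ by one entry from each list. Its second moment is $\sum_{S\ni k}\pi_S\,\E_Q\tilde L_S^2$, where $\pi_S$ is the probability that two independent uniform choices of places agree exactly on $S\setminus\{k\}$. Note that $\sum_S\pi_S=1$ and $\pi_S\le b^{1-|S|}$.

Since $(1-\beta)\tilde L_S\le L_S\Ind\{\ell_S\le1\}$, the quantity $(1-\beta)^2\E_Q\tilde L_S^2$ is at most $1$ if $P_S=Q_S$, and at most $n^{|S|-2}\Psi_S$ in general. The second moment is therefore at most
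\[
(1-\beta)^{-2}\Big(1+\frac1n\sum_{S:\,P_S\ne Q_S}(n/b)^{|S|-1}\Psi_S\Big).
\]
By Jensen's inequality, the relative entropy is at most its logarithm.
\end{proof}

We call $v=(k,i)$ a \emph{position of type $k$}, and write $X_v$ for the record at $v$.

\begin{proof}[Proof of Theorem~\ref{th:LB2}]
Let $\calG=\{\ell_S\le1\text{ for all }|S|\ge2\}$, so that $\beta\le\Psi/n\le1/2$. Let $\tilde\PP$ be the law of the shuffled data when the shared users are drawn from $\tilde P=P(\cdot\,|\,\calG)$. Then $\PP_n\ge(1-\beta)^n\tilde\PP\ge e^{-2\Psi}\tilde\PP$.

By the chain rule, $\KL(\tilde\PP\|\QQ_n)$ is a sum of $Kn$ terms. The term of $v=(k,i)$ is the average divergence from $Q_k$ of the law of $X_v$ given the earlier records. By convexity, further conditioning can only increase it. Condition on all other records, on whether the owner of $v$ is shared, and on the positions of all the other shared users. If the owner is not shared, the conditional law is $Q_k$. Otherwise it is the law of $z_k$ given $Y$, with $b=n-s+1\ge\eta n$. (We may assume $s\ge1$.) The term is thus at most $J_b(\tilde P)\le C\Psi/n$, and $\KL(\tilde\PP\|\QQ_n)\le C\Psi$.

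The inequality $1-\TV\ge\frac12e^{-\KL}$ \cite[Lemma 2.6]{Tsy09} now gives
\[
\Risk^\star\ge e^{-2\Psi}\big(1-\TV(\tilde\PP,\QQ_n)\big)\ge\tfrac12e^{-C\Psi}.
\]
The last assertion follows from this bound, applied along subsequences, and Theorem~\ref{th:UB}.
\end{proof}

\subsection{An entropy recursion}

We turn to Theorem~\ref{th:LB}, where there are no independent records to hide among. Its assumptions are in force until the end of Section~\ref{sec:compare}, and $n$ is large. Fix $\gamma\in(0,\kappa)$, and put
\[
\epsilon=n^{-\kappa+\gamma},\qquad\delta=n^{-\gamma/K^2},\qquad\calG=\{x:\ \ell_S(x)\le n^{-\gamma}\text{ for all }|S|\ge2\}.
\]
Constants may depend on $\Omega,p_0,\kappa$ and $\gamma$. Pairwise independence gives $\ell_S=1/n$ for $|S|=2$. Markov's inequality, applied to $\min\{1,\ell_S\}$ for $|S|\ge3$, then gives
\begin{equation}\label{eq:beta}
\beta=1-P(\calG)\le C\epsilon/n.
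\end{equation}

We keep $P$, $\ell_S$ and $\calG$ fixed, and let the number of users $m$ vary. Let $F_m=\mathrm d\PP_m/\mathrm d\QQ_m$ and $G_m=\sqrt{F_m}$. Both functions are invariant under reordering each database. If $\omega$ is a data set with $m-1$ rows per database and $x$ is a tuple, $(\omega,x)$ denotes the data set with $x$ appended as the last rows. Define
\begin{align*}
D_m&=\KL(\PP_m\|\QQ_m),\\
\iota_m&=\max_vI\big(X_v;(X_u)_{u\ne v}\big)\quad\text{under }\PP_m,\\
\calE_m&=\sum_{x\in\calG}P(x)\,\E_{\omega\sim\QQ_{m-1}}\big(G_m(\omega,x)-G_{m-1}(\omega)\big)^2.
\end{align*}
Thus $\calE_m$ measures the sensitivity of the likelihood ratio to a whole user, and $\iota_m$ its sensitivity to a single record.

\begin{prop}\label{prop:main}
For $n/2\le m\le n$,
\begin{align}
\calE_m&\le D_{m-1}-D_m+Cd\epsilon/n,\label{eq:A}\\
D_m&\le Kn\delta\,\iota_m+Cd\epsilon,\label{eq:B}\\
\iota_m&\le Cd\big(\delta^{-1/2}\calE_m+\epsilon/n\big).\label{eq:C}
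\end{align}
\end{prop}

Only \eqref{eq:C} uses the absence of a checksum. We prove the first two inequalities now.

\begin{proof}[Proof of \eqref{eq:A}]
If $\omega\sim\PP_{m-1}$ and $x\sim P$ are independent, then shuffling $(\omega,x)$ gives a sample of $\PP_m$. By the invariance of $F_m$,
\[
D_{m-1}-D_m=\sum_xP(x)\Theta(x),\qquad \Theta(x)=\E_{\QQ_{m-1}}\Big[F_{m-1}\log\frac{F_{m-1}}{F_m(\cdot,x)}\Big].
\]
Let $r(x)=\E_{\QQ_{m-1}}F_m(\cdot,x)$. This is the density, with respect to $Q$, of the $K$ last rows under $\PP_m$. The owners of these rows are independent and uniform. They induce a partition $\pi$ of $[K]$ with some probability $a_\pi\le m^{|\pi|-K}$, and
\[
r(x)=\sum_\pi a_\pi\prod_{B\in\pi}L_B(x).
\]
If all blocks of $\pi$ have size at most two, the product equals one. Any other term is at most $2^K\prod_{B\in\pi}\ell_B(x)$. Hence
\[
r(x)\le1+C\sum_{|S|\ge3}\min\{1,\ell_S(x)\},\qquad x\in\calG.
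\]
For $x\in\calG$, the inequality $a\log(a/b)\ge(\sqrt a-\sqrt b)^2+a-b$ yields
\[
\Theta(x)\ge\E_{\QQ_{m-1}}\big(G_m(\cdot,x)-G_{m-1}\big)^2+1-r(x).
\]
For $x\notin\calG$, Jensen's inequality yields $\Theta(x)\ge-\log r(x)\ge\log Q(x)\ge-Cd$. Summing over $x$, we get $D_{m-1}-D_m\ge\calE_m-Cn^{-1-\kappa}-Cd\beta$. Now apply \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:B}]
Each record has its null marginal. So, for any order of the positions, $D_m$ is the sum over $v$ of the mutual information between $X_v$ and the earlier records. Listing a set $W$ of positions first, we obtain
\[
D_m\le\sum_{v\in W}I(X_v;X_{W\setminus v})+|W^c|\,\iota_m.
\]
Choose $W$ at random, by erasing each position independently with probability $\delta$. Then
\begin{equation}\label{eq:erase}
D_m\le\sum_vI(X_v;X_{W\setminus v}\,|\,W\setminus v)+Kn\delta\,\iota_m.
\end{equation}

Fix $v$ of type $k$, and let $z$ be the tuple of its owner. Let $\mathcal M$ consist of the $K$ multisets of surviving records at positions other than $v$. Given $\mathcal M$ and $X_v$, the placement of these records is uniform. The summand in \eqref{eq:erase} therefore equals $I(z_k;\mathcal M)$. Now condition on which records of which users were erased. This pattern is i.i.d.\ and independent of the users' tuples, so the conditioning can only increase the mutual information.

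Call a user other than the owner \emph{$l$-solitary} if its record of type $l$ is the only one that survives. The number of such users is binomial with parameters $m-1$ and $(1-\delta)\delta^{K-1}$. Put $b=\lceil n\delta^{K-1}/6\rceil$. Except with probability $Ce^{-b/C}$, there are at least $b-1$ of them for every $l$. Their surviving records are independent samples of the marginals. For such a pattern, $\mathcal M$ can be generated from the lists $Y$ of Lemma~\ref{lem:hide} and independent randomness, with $Y_l$ left unused if $z_l$ is erased. For the other patterns we use the bound $d\log|\calX_k|$. Thus
\[
I(z_k;\mathcal M)\le I(z_k;Y)+Cde^{-b/C}\le J_b(P)+Cde^{-b/C}.
\]

The functional $J_b$ is convex, and data processing gives $J_b(\tilde P)\le\KL(\tilde P\|Q)\le Cd$ for every $\tilde P$. Also $(n/b)^{K-1}\le Cn^\gamma$. By Lemma~\ref{lem:hide} and \eqref{eq:beta},
\[
J_b(P)\le J_b\big(P(\cdot\,|\,\calG)\big)+Cd\beta\le Cd\epsilon/n.
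\]
Substituting in \eqref{eq:erase} proves the claim.
\end{proof}

\subsection{Changing one record by replacing users}\label{sec:compare}

To prove \eqref{eq:C}, we first turn the absence of a checksum into a combinatorial statement. A \emph{star} is a finite hypergraph whose vertices have types in $[K]$, and whose edges contain one vertex of each type. It has a central edge $\{u_1,\dots,u_K\}$. Every other edge is \emph{pendant}: it consists of one central vertex and $K-1$ vertices that lie in no other edge. A \emph{coloring} assigns an element of $\calX_l$ to each vertex of type $l$. A \emph{move} selects an edge whose colors form a tuple in $\Omega$, and recolors it by any tuple in $\Omega$.

\begin{lemma}\label{lem:star}
For every $k$ and all distinct $a,a'\in\calX_k$, there are a star $T$ and a coloring $\xi$ of its vertices other than $u_k$ with the following property. Starting from $\xi$ with $u_k$ colored $a$, finitely many moves lead to $\xi$ with $u_k$ colored $a'$.
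\end{lemma}

\begin{proof}
Consider the free abelian group with basis $\mathbf e_{l,c}$, for $l\in[K]$ and $c\in\calX_l$. Write $\mathbf 1_\alpha=\sum_l\mathbf e_{l,\alpha_l}$, and let $\Gamma$ be the subgroup generated by the differences $\mathbf 1_\alpha-\mathbf 1_{\alpha'}$ with $\alpha,\alpha'\in\Omega$. Suppose that $\mathbf e_{k,a'}-\mathbf e_{k,a}\notin\Gamma$. Then some homomorphism $\chi$ into $\mathbb R/\mathbb Z$ vanishes on $\Gamma$ but not on this element. The maps $\chi_l(c)=\chi(\mathbf e_{l,c})$ have constant sum on $\Omega$, and shifting one of them gives a checksum. This is excluded, so
\begin{equation}\label{eq:lattice}
\mathbf e_{k,a'}-\mathbf e_{k,a}=\sum_{i=1}^t\big(\mathbf 1_{\bar\alpha^i}-\mathbf 1_{\alpha^i}\big)\qquad\text{for some }\alpha^i,\bar\alpha^i\in\Omega.
\end{equation}

For each $l$ and $c\in\calX_l$, fix a tuple in $\Omega$ whose $l$th entry is $c$. Say that a pendant edge at $u_l$ \emph{stores} $c$ if its other vertices are colored according to this tuple. If $u_l$ has color $c$ and a pendant edge at $u_l$ stores $c$, then one move takes $u_l$ to any desired color, and the edge then stores the new color.

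Attach pendant edges $A_{l,i}$ and $B_{l,i}$, $i\in[t]$, to each $u_l$. Choose colors $o_l\in\calX_l$ with $o_k=a$. Initially $u_l$ has color $o_l$, the edge $A_{l,i}$ stores $o_l$, and $B_{l,i}$ stores $\bar\alpha^i_l$. For $i=1,\dots,t$, do the following.
\begin{enumerate}
\item For each $l$, use $A_{l,i}$ to take $u_l$ from $o_l$ to $\alpha^i_l$.
\item Recolor the central edge from $\alpha^i$ to $\bar\alpha^i$.
\item For each $l$, use $B_{l,i}$ to take $u_l$ from $\bar\alpha^i_l$ to $o_l$.
\end{enumerate}
Now $A_{l,i}$ stores $\alpha_l^i$ and $B_{l,i}$ stores $o_l$. If $\bar\alpha_l^i=\alpha_l^j$, we can use $B_{l,i}$ to take $u_l$ from $o_l$ to this common color, and then $A_{l,j}$ to take it back. This restores both edges to their initial state.

For $l\ne k$, \eqref{eq:lattice} says that the lists $(\bar\alpha_l^i)_i$ and $(\alpha_l^j)_j$ agree up to order, so all edges at $u_l$ can be restored. For $l=k$, the lists agree after removing one entry $\alpha_k^j=a$ and one entry $\bar\alpha_k^i=a'$. Restore all the other edges. The edge $A_{k,j}$ already stores its initial color $a$. Finally, use $B_{k,i}$ to take $u_k$ from $a$ to $a'$, which restores $B_{k,i}$ as well.
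\end{proof}

Next we show that the data contain many well-spread copies of this star. Call the first $d-1$ features of $X_v$ its \emph{body} $h_v$, and the last feature its \emph{color} $\tau_v$. Let $P'$, $Q'$ and $L'_S$ be the analogues of $P$, $Q$ and $L_S$ for bodies. Define
\[
\calG'=\{y:\ (y,\alpha)\in\calG\text{ for all }\alpha\in\Omega\},\qquad w(y)=n^{1-K}L'_{[K]}(y)\,\Ind\{y\in\calG'\}.
\]
Then $1-P'(\calG')\le\beta/p_0\le C\epsilon/n$. For every $S$, some $\alpha\in\Omega$ has $p_S(\alpha_S)\ge q_S(\alpha_S)$. Hence $L'_S\le n^{|S|-1-\gamma}$ on $\calG'$ when $|S|\ge2$. It follows that for every value of $y_S$,
\begin{equation}\label{eq:w}
n^{K-|S|}\,\E_{Q'}[w\,|\,y_S]\le\begin{cases}1,&|S|=1,\\ n^{-\gamma},&|S|\ge2.\end{cases}
\end{equation}

Fix $k,a,a'$, and take $T$ and $\xi$ from Lemma~\ref{lem:star}. Let $|T|$ be the number of edges of $T$. An \emph{embedding} $\varphi$ is an injective, type-preserving map from the vertices of $T$ to positions. Its weight is $w(\varphi)=\prod_{e\in T}w(h_{\varphi(e)})$. Write $\tau\circ\varphi=\xi$ if the images of the vertices other than $u_k$ are colored according to $\xi$. For $v$ of type $k$, let
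\[
N_v=\sum_{\varphi:\,\varphi(u_k)=v}w(\varphi)\,\Ind\{\tau\circ\varphi=\xi\},\qquad\Delta=\max_u\sum_{e\ni u}w(h_e).
\]
In the definition of $\Delta$, $u$ ranges over all positions, and $e$ over sets containing one position of each type.

\begin{lemma}\label{lem:typical}
For each fixed $\nu>0$, we have $\PP_m(\Delta>n^\nu)\le Cn^{-2}$. Moreover, $\PP_m(N_v<c_0)\le C\epsilon/n$ for some constant $c_0>0$.
\end{lemma}

\begin{proof}
Throughout the proof we condition on the permutations.

\emph{The bound on $\Delta$.} Call a user bad if its tuple of bodies is not in $\calG'$. For a large enough constant $R$, there are more than $R$ bad users with probability at most $(C\epsilon)^R\le n^{-2}$. Fix a position $u$. Condition on the set of bad users, assumed to have size at most $R$, and freeze their bodies and the bodies of the owner of $u$. The remaining, free, users are i.i.d.\ with law $P'(\cdot\,|\,\calG')$. The $S$-marginal of this law has density at most $2n^{|S|-1}$ with respect to $Q'_S$.

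For a fixed integer $r$, expand the $r$th moment of $\sum_{e\ni u}w(h_e)$ as a sum over $e^1,\dots,e^r\ni u$. Group the terms by their pattern. A pattern specifies which entries equal which frozen positions, which free entries coincide, and which free positions have the same owner. There are boundedly many patterns. Suppose that a pattern has $j$ distinct free positions with $j'$ owners. It has at most $n^{j'}$ terms, and in each the free bodies have joint density at most $2^{j'}n^{j-j'}$ with respect to independent ones. Its contribution is therefore at most $2^jn^j\,\E\prod_{i\le r}w(h_{e^i})$, where the $j$ free bodies are now independent.

Integrate out the free bodies of $e^r$ that appear in no earlier $e^i$, then do the same for $e^{r-1}$, and so on. Each $e^i$ contains the frozen position $u$, so \eqref{eq:w} applies at each step and gives $n^j\,\E\prod_iw(h_{e^i})\le1$. The $r$th moment is thus bounded by a constant. Markov's inequality with $r\nu\ge3$ and a union bound over $u$ prove the first claim.

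\emph{The bound on $N_v$.} The star has $j=(K-1)|T|$ vertices other than $u_k$. Assign to them disjoint groups of $g=\lfloor(m-1)/j\rfloor$ users, excluding the owner of $v$. Keep only the embeddings that send each vertex to a position owned by its group. Each of these users contributes a single record, so the records involved are independent. Conditionally on $h_v$, we obtain
\[
N_v\ge N=\sum_{\mathbf i\in[g]^j}f(Y^1_{i_1},\dots,Y^j_{i_j}),
\]
where the records $Y^l_i$ are independent with null marginals, and $f$ is the summand in the definition of $N_v$.

Generate bodies on $T$ by drawing the central edge from $P'$, and then each pendant edge from $P'$ given its central vertex. Let $\zeta(y)$ be the probability that all edges lie in $\calG'$, given that $u_k$ has body $y$. Then
\[
\E[N\,|\,h_v]=(g/n)^j\,q(\xi)\,\zeta(h_v),
\]
where $q(\xi)\ge p_0^j$ is the probability of $\xi$ under independent colors. Each edge has law $P'$, so $\E[1-\zeta(h_v)]\le C\epsilon/n$. Hence $\E[N\,|\,h_v]\ge2c_0$ for a constant $c_0>0$, except with probability $C\epsilon/n$.

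It remains to prove concentration for a fixed $h_v$. Apply \eqref{eq:w} first to the pendant edges and then to the central one. This gives $g^j\E f\le1$. It also gives $g^{j-|B|}\E[f\,|\,Y^B]\le n^{-\gamma}$ for each nonempty set $B$ of arguments, since at some step at least two vertices of an edge are held fixed. So $\bar f=f+\E f$ satisfies
\begin{equation}\label{eq:fbar}
g^j\,\E\bar f\le2,\qquad g^{j-|B|}\,\E[\bar f\,|\,Y^B]\le Cn^{-\gamma}\quad(B\ne\emptyset).
\end{equation}
Expand $\E(N-\E N)^{2r}$ as a sum over $\mathbf i^1,\dots,\mathbf i^{2r}$, and join two index vectors if they share a record. A term with an isolated vector vanishes. In the others there are at most $r$ connected components, and we bound $|f-\E f|$ by $\bar f$. For each of the boundedly many coincidence patterns, order the vectors so that each one, except the first of its component, shares a record with an earlier one. Sum and integrate in reverse order using \eqref{eq:fbar}. At least $r$ steps contribute a factor $Cn^{-\gamma}$, so the moment is at most $Cn^{-\gamma r}$. Taking $\gamma r\ge2$, we see that $|N-\E N|>c_0$ has probability at most $Cn^{-2}\le C\epsilon/n$.
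\end{proof}

\begin{proof}[Proof of \eqref{eq:C}]
Write $G=G_m$. All expectations in this proof are under the null law. Let $v$ have type $k$. The mutual information between $X_v$ and the other records equals $\E\,\Ent_{X_v}(G^2)$, where the entropy is taken over $X_v$ alone. Entropy is subadditive over independent coordinates \cite[Theorem 4.10]{BLM13}, and the $d$ features play symmetric roles. So this is at most $d\,\E\,\Ent_{\tau_v}(G^2)$. For a nonzero function $g\ge0$ on $\calX_k$, we have $\max g^2\le\E g^2/p_0$, and hence
\[
\Ent(g^2)\le\frac{\Var(g^2)}{\E g^2}\le C\sum_{a\ne a'}\big(g(a)-g(a')\big)^2.
\]
Fix $a\ne a'$. Let $\nabla_v=G^{v,a}-G^{v,a'}$, where $G^{v,a}$ is the value of $G$ with $\tau_v$ set to $a$. It suffices to show that
\begin{equation}\label{eq:goal}
\E\nabla_v^2\le C\big(\delta^{-1/2}\calE_m+\epsilon/n\big).
\end{equation}

Choose $\nu$ so that $n^{\nu|T|}=\delta^{-1/2}$, and let $\mathcal A_v=\{N_v\ge c_0,\ \Delta\le n^\nu\}$. This event does not depend on $\tau_v$. Since $\nabla_v^2\le(G^{v,a})^2+(G^{v,a'})^2$, Lemma~\ref{lem:typical} gives
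\begin{equation}\label{eq:badpart}
\E\big[\Ind_{\mathcal A_v^c}\nabla_v^2\big]\le C\,\PP_m(\mathcal A_v^c)\le C\epsilon/n.
\end{equation}
On $\mathcal A_v$ we have $1\le N_v/c_0$. All $m$ positions of type $k$ are equivalent by symmetry, so averaging over them yields
\begin{equation}\label{eq:goodpart}
\E\big[\Ind_{\mathcal A_v}\nabla_v^2\big]\le\frac1{c_0m}\,\E_h\Big[\Ind\{\Delta\le n^\nu\}\sum_\varphi w(\varphi)\,\E_\tau\big[\Ind\{\tau\circ\varphi=\xi\}\nabla_{\varphi(u_k)}^2\big]\Big].
\end{equation}

For a set $e$ containing one position of each type, let
\[
V(h,e)=\sum_{\alpha,\alpha'\in\Omega}\E_\tau\big(G^{e,\alpha}-G^{e,\alpha'}\big)^2,
\]
where $G^{e,\alpha}$ is the value of $G$ with the colors on $e$ set to $\alpha$. Fix $h$ and $\varphi$. When $\tau\circ\varphi=\xi$, Lemma~\ref{lem:star} writes $\nabla_{\varphi(u_k)}$ as a telescoping sum of boundedly many increments of $G$. Each increment comes from a move on the image of an edge of $T$. Every coloring of the image of $\varphi$ has null probability bounded below by a constant. By Cauchy--Schwarz, the inner expectation in \eqref{eq:goodpart} is therefore at most $C\sum_{e'\in T}V(h,\varphi(e'))$.

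Starting from any edge $e'$ of $T$, the other edges can be listed so that each meets the earlier ones in exactly one vertex. So the embeddings with $\varphi(e')=e$ have total weight at most $w(h_e)\Delta^{|T|-1}$. Using the invariance of $G$ and the definition of $w$, we conclude that
\begin{align*}
\E\big[\Ind_{\mathcal A_v}\nabla_v^2\big]&\le\frac{C\delta^{-1/2}}m\sum_e\E_h\big[w(h_e)V(h,e)\big]\\
&\le C\delta^{-1/2}\sum_{y\in\calG'}P'(y)\sum_{\alpha,\alpha'\in\Omega}\E_{\omega\sim\QQ_{m-1}}\big(G(\omega,(y,\alpha))-G(\omega,(y,\alpha'))\big)^2.
\end{align*}
For $y\in\calG'$ and $\alpha\in\Omega$, we have $(y,\alpha)\in\calG$ and $P(y,\alpha)\ge p_0P'(y)$. Adding and subtracting $G_{m-1}(\omega)$ inside the square bounds the last line by $C\delta^{-1/2}\calE_m$. Together with \eqref{eq:badpart}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{th:LB}]
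Put $M=n^{1-\gamma/(3K^2)}$. Since $d=n^{o(1)}$, we have $dn\sqrt\delta=o(M)$. Combining the three inequalities of Proposition~\ref{prop:main}, for $n/2\le m\le n$,
\[
D_m\le M\calE_m+Cd\epsilon\le M(D_{m-1}-D_m)+C_1d\epsilon,
\]
with a constant $C_1$. Equivalently,
\[
D_m-C_1d\epsilon\le\frac M{M+1}\,(D_{m-1}-C_1d\epsilon).
\]
By data processing, $D_m\le m\,\KL(P\|Q)\le Cnd$ for all $m\le n$. Iterating from $\lceil n/2\rceil$ to $n$ gives
\[
D_n\le C_1d\epsilon+Cnd\exp\Big(-\frac{\lfloor n/2\rfloor}{M+1}\Big)\le n^{-\kappa+\gamma+o(1)}.
\]
As $\gamma\in(0,\kappa)$ was arbitrary, $D_n\le n^{-\kappa+o(1)}$. Pinsker's inequality and \eqref{eq:risk} give $\Risk^\star\to1$.
\end{proof}

\begin{proof}[Proof of the negative statements in Theorem~\ref{th:main}]
For (c), let $d\le c\log n$ with $c<c^\star$, and let $|S|\ge3$. If $p_S=q_S$, then $\Psi_S\le1/n$. Otherwise, some $\theta\in(0,1]$ satisfies $c\Lambda_S(\theta)<(|S|-1)\theta-1$. Since $\min\{1,t\}\le t^\theta$,
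\[
\Psi_S\le n\,\E_P\ell_S^\theta\le n^{1-(|S|-1)\theta+c\Lambda_S(\theta)},
\]
and the exponent is negative. Theorem~\ref{th:LB} therefore applies.

For (b), suppose that $d\not\to\infty$, and pass to a subsequence on which $d$ is constant. The law $P=p^{\otimes d}$ has no real checksum. Indeed, fixing all features but one at points of $\Omega$ shows that the maps of such a checksum are constant in each feature, and hence constant.

The histograms of the $K$ databases form a sufficient statistic for $\PP_n$ and $\QQ_n$. Fix $x^0$ in the support of $P$, and let $\mathbf 1_x$ denote the histograms of a single tuple $x$. Up to a shift, the statistic is a sum of $n$ i.i.d.\ vectors $\mathbf 1_x-\mathbf 1_{x^0}$, with $x\sim P$ or $x\sim Q$. The two step distributions have the same mean $\mu$, and both charge zero. They generate lattices $\Gamma_P\subseteq\Gamma_Q$. These have the same rank $r$, since a linear functional vanishing on $\Gamma_P$ but not on $\Gamma_Q$ would give a real checksum.

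The local limit theorem \cite[Section 22]{BR76} states that for such a sum, $n^{r/2}$ times the mass at a point $z$ of its lattice equals a fixed positive multiple of a nondegenerate Gaussian density at $(z-n\mu)/\sqrt n$, up to a uniform $o(1)$. There are at least $n^{r/2}/C$ points of $\Gamma_P$ within distance $\sqrt n$ of $n\mu$, and each has mass at least $n^{-r/2}/C$ under both laws. Hence $\Risk^\star$ is bounded away from zero along the subsequence.
\end{proof}

\section{Conclusions}

For any fixed number of unlabeled databases and any feature law on finite alphabets, the detection threshold is attained by a pairwise correlation, a checksum, or a count of related tuples. Without the first two, shuffling removes all detectable dependence up to $(c^\star-o(1))\log n$ features, and this constant is sharp. For partially shared populations, the single quantity $\Psi$ decides strong detection for arbitrary laws.

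Our results do not describe the window $d=(c^\star+o(1))\log n$, and they do not classify continuous feature laws when all users are shared. It would also be interesting to know whether, for a pairwise independent law that has checksums, the checksums of $p^{\otimes d}$ are all that is revealed below $c^\star\log n$.

\begin{thebibliography}{WYFM26}\small

\bibitem[AH26]{AH26} T.~Ameen and B.~Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450, 2026.

\bibitem[Bar86]{Bar86} A.~R. Barron. Entropy and the central limit theorem. \emph{Annals of Probability}, 14(1):336--342, 1986.

\bibitem[BBGN20]{BBGN20} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Private summation in the multi-message shuffle model. In \emph{ACM CCS}, 2020.

\bibitem[BH05]{BH05} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probability Theory and Related Fields}, 131:528--552, 2005.

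\bibitem[BKM22]{BKM22} A.~Bhangale, S.~Khot, and D.~Minzer. On approximability of satisfiable $k$-CSPs: I. In \emph{STOC}, 2022.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BR76]{BR76} R.~N. Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem[Cau27]{Tables27} Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery. Preprint, arXiv:2612.47709.

\bibitem[CMK18]{CMK18} D.~Cullina, P.~Mittal, and N.~Kiyavash. Fundamental limits of database alignment. In \emph{ISIT}, 2018.

\bibitem[DCK19]{DCK19} O.~E. Dai, D.~Cullina, and N.~Kiyavash. Database alignment with Gaussian features. In \emph{AISTATS}, 2019.

\bibitem[DS93]{DS93} P.~Diaconis and L.~Saloff-Coste. Comparison theorems for reversible Markov chains. \emph{Annals of Applied Probability}, 3(3):696--730, 1993.

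\bibitem[EH23]{EH23} D.~Elimelech and W.~Huleihel. Phase transitions in the detection of correlated databases. In \emph{ICML}, 2023. arXiv:2302.03380.

\bibitem[EH24]{EH24} D.~Elimelech and W.~Huleihel. Detection of correlated random vectors. arXiv:2401.13429, 2024.

\bibitem[EMM22]{EMM22} S.~Eberhard, F.~Manners, and R.~Mrazovi\'c. An asymptotic for the Hall--Paige conjecture. \emph{Advances in Mathematics}, 404, 2022.

\bibitem[GMPV20]{GMPV20} B.~Ghazi, P.~Manurangsi, R.~Pagh, and A.~Velingker. Private aggregation from fewer anonymous messages. In \emph{EUROCRYPT}, 2020.

\bibitem[GWX26]{GWX26} S.~Gong, Y.~Wu, and J.~Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

\bibitem[IKOS06]{IKOS06} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography from anonymity. In \emph{FOCS}, 2006.

\bibitem[JKV08]{JKV08} A.~Johansson, J.~Kahn, and V.~Vu. Factors in random graphs. \emph{Random Structures \& Algorithms}, 33(1):1--28, 2008.

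\bibitem[JWX25]{JWX25} S.~Jiao, Y.~Wu, and J.~Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

\bibitem[KN22]{KN22} Zeynep K and B.~Nazer. Detecting correlated Gaussian databases. In \emph{ISIT}, 2022. arXiv:2206.12011.

\bibitem[PH24]{PH24} V.~Paslev and W.~Huleihel. Testing dependency of unlabeled databases. \emph{IEEE Transactions on Information Theory}, 2024. arXiv:2311.05874.

\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[WH26]{WH26} R.~Wang and J.~Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

\bibitem[WYFM26]{WYFM26} T.~L.~H. Wee, K.~Y. Yang, Z.~Fan, and C.~Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.

\end{thebibliography}
\end{document}
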